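\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\RA}{\mathcal{RA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Capacity Control by Basis-path Norm without Counting Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis-path norm is a rescaling-invariant capacity measure for ReLU networks, for which Zheng et al.\ proved a generalization error bound. Their proof expresses every path through basis paths, counts the paths of each type, and then invokes two theorems on path norm. We give a short proof that uses neither path norm nor any non-basis path. Once the outgoing skeleton weight of every hidden node is rescaled to $\pm1$, a bound on the basis-path norm becomes a bound on each individual weight. The theorem then follows from a one-layer recursion, which we prove in full, and the constants improve slightly. The same argument handles any number of outputs, with a correction factor that cannot be omitted.
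\end{abstract}

\section{Introduction}

A ReLU network computes the same function after the incoming weights of a hidden node are multiplied by $c>0$ and its outgoing weights are divided by $c$. It is therefore natural to measure capacity by the products of weights along paths, which this rescaling preserves. \citet{zheng} defined the \emph{basis-path norm} using only a small family of paths. Their main result (Theorem 2 there) bounds the generalization error in terms of this norm.

Their proof passes from the small family back to all paths. It has five parts:
\begin{enumerate}
\item[(a)] an induction on depth, which writes each non-basis path as a quotient of products of basis paths and determines the sums of the exponents;
\item[(b)] a count of the paths with each possible number of non-skeleton edges;
\item[(c)] a binomial summation, which bounds the path norm;
\item[(d)] the equivalence of path norm and per-node norm \citep[Theorem 5]{nts};
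\item[(e)] the Rademacher bound for group norms \citep[Theorem 1]{nts}.
\end{enumerate}

In this paper, we replace (a)--(d) by one observation. After a suitable rescaling, a basis path has at most two weights of absolute value other than $1$, so the hypothesis bounds the weights one at a time. What remains is an elementary case of (e), and we prove it directly. The only results we quote are the textbook Rademacher generalization bound and the contraction inequality. Neither concerns neural networks, and the original proof relies on both as well.

\subsection{Related Work}

Skeleton weights and basis paths were introduced by \citet{meng}, whose optimizer holds one skeleton weight per hidden node fixed. \citet{yi} noted that the remaining weights then correspond bijectively to the basis-path values, although their flatness bound still expands non-basis paths as in (a). Related parameterizations are used for batch normalization by \citet{luo} and for identifiability by \citet{bona}. Our rescaling is a choice of such coordinates and is not itself new.

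The layer-by-layer Rademacher estimate goes back to \citet{bm} and was extended by \citet{nts}. We use it in its standard form, as presented for example by \citet{telgarsky}. \citet{golowich} improved its dependence on depth through exponential moments, and \citet{gonon} obtained path-norm bounds for general architectures. These tools offer alternatives to (d) and (e), but they start from a bound on the path norm or on the weights, which must still be derived from the basis paths. We know of no published proof of the basis-path bound other than the original. Our contribution is to show that the coordinates above make the passage through path norm unnecessary.

\section{Preliminaries}

In this section, we fix the model and state the two facts that we quote.

Consider fully connected networks without biases, with depth $L\ge2$, input dimension $d$, hidden width $H$ and $K$ outputs. Let $w_l(i,j)$ be the weight from node $i$ of layer $l-1$ to node $j$ of layer $l$. With $\sigma(t)=\max(t,0)$, the network computes
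\[
z^1=w_1^Tx,\qquad z^l=w_l^T\sigma(z^{l-1})\quad(2\le l\le L),\qquad f_w(x)=z^L .
\]
A path $(i_0,\dots,i_L)$ has \emph{value} $\prod_{l=1}^L w_l(i_{l-1},i_l)$. To \emph{rescale} a hidden node by $c>0$ is to multiply its incoming weights by $c$ and divide its outgoing weights by $c$. This preserves all path values, and it preserves $f_w$ because $\sigma(ct)=c\sigma(t)$.

Let $(x_1,y_1),\dots,(x_n,y_n)$ be an i.i.d.\ sample from a distribution on $\R^d\times\{0,1\}$. We assume that the loss $\ell(t,y)$ is $1$-Lipschitz in $t$ and that $|\ell|\le1$.\footnote{\citet{zheng} do not specify the loss. These are the standard hypotheses for their first step, whose confidence term is that of \citet[Theorem 26.5]{ssbd} for $|\ell|\le1$. Some such assumption is needed: the supplementary material shows that the bound fails for the $0$--$1$ loss.} For a class $\mathcal G$ of real functions and independent uniform signs $\xi_1,\dots,\xi_n$, put
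\[
\epsilon_{gen}(\mathcal G)=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\ell(g(x_i),y_i)-\E\,\ell(g(x),y)\Big|,
\qquad
\RA(\mathcal G)=\frac1n\,\E_\xi\sup_{g\in\mathcal G}\sum_{i=1}^n\xi_i g(x_i).
\]

\paragraph{Contraction \citep[Lemma 26.9]{ssbd}.}
If $T\subset\R^n$ is bounded and nonempty and $\psi_1,\dots,\psi_n:\R\to\R$ are $\rho$-Lipschitz, then
$\E_\xi\sup_{t\in T}\sum_i\xi_i\psi_i(t_i)\le\rho\,\E_\xi\sup_{t\in T}\sum_i\xi_it_i$.

\paragraph{Rademacher bound \citep[Theorem 3.3]{mohri}.}
Let $\mathcal H$ be a class of $[0,1]$-valued functions of $(x,y)$. With probability at least $1-\delta$, the expectation of every $h\in\mathcal H$ exceeds its sample mean by at most $2\RA(\mathcal H)+3\sqrt{\ln(2/\delta)/(2n)}$.

\medskip
Apply the second fact, with $\delta/2$, to each of the two classes $\{\frac12(1\pm\ell(g(x),y)):g\in\mathcal G\}$, and remove the loss by contraction. With probability at least $1-\delta$, we obtain
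\begin{equation}\label{eq:gen}
\epsilon_{gen}(\mathcal G)\le2\RA(\mathcal G)+3\sqrt{\frac{2\ln(4/\delta)}{n}} .
\end{equation}

\section{Basis-path Norm}

In this section, we recall the norm and prove the generalization error bound.

\subsection{The Definition of Basis-path Norm}

For $j=1,\dots,H$, the $j$-th \emph{negative basis path} is $(j\bmod d,\;j,\dots,j,\;j\bmod K)$, with residues taken in $\{1,\dots,d\}$ and $\{1,\dots,K\}$. We write $p_j$ for its value. The edges of these $H$ paths are the \emph{skeleton} edges, so each hidden node has exactly one incoming and one outgoing skeleton edge. A \emph{positive basis path} is a path with exactly one non-skeleton edge. We write $p_{H+1},\dots,p_r$ for the values of the positive basis paths.

\begin{definition}[\citealp{zheng}]
With the convention $|\log0|=\infty$, the basis-path norm is
\[
\phi(p)=\max\big\{|\log|p_1||,\dots,|\log|p_H||,\ |p_{H+1}|,\dots,|p_r|\big\}.
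\]
\end{definition}

Thus $\phi(p)\le\gamma$ says that negative basis paths have absolute value in $[e^{-\gamma},e^{\gamma}]$ and positive basis paths have absolute value at most $\gamma$.

\subsection{Generalization Error Bound by Basis-path Norm}

For $\gamma\ge0$ and $v\in\R^K$, let $\mathcal G=\mathcal G_{\gamma,v}^{d,H,L}=\{x\mapsto v^Tf_w(x):\phi(p)\le\gamma\}$. The \emph{basis-path measure} is
\[
\Phi=\Phi(\gamma;d,H,L)=\big(He^{2\gamma}+(d-1)H\gamma^2\big)\big(1+(H-1)\gamma^2e^{2\gamma}\big)^{L-2}.
\]

\begin{theorem}\label{thm:main}
Let $X=\max_i\|x_i\|_2$ and $\kappa=1+(K-1)\gamma^2e^{2\gamma}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\epsilon_{gen}(\mathcal G)\le3\sqrt{\frac{2\ln(4/\delta)}{n}}+2\sqrt{\frac{\kappa\,\Phi\,(4H)^{L-1}\|v\|_2^2\,X^2}{n}} .
\end{equation}
\end{theorem}

The inequality of \citet{zheng} is \eqref{eq:main} with $4$ in place of $3$ and $2$ in place of $\kappa$. Their statement does not mention $K$, but their proof counts $dH^{L-1}$ paths in total, which is the case $K=1$. There $\kappa=1$, so Theorem~\ref{thm:main} gives their theorem for all $\gamma,d,H,L$ and $v$. It also gives their inequality for $K\ge2$ whenever $\kappa\le2$. For $K\ge2$ and unrestricted $\gamma$, that inequality is false (Proposition~\ref{prop:counter} in the supplementary material).

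\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}

\medskip
\noindent Step 1 (rescaling): Take a network with $\phi(p)\le\gamma$. Its skeleton weights are nonzero because $p_1,\dots,p_H$ are. Go through the hidden layers from last to first, and rescale each node by the current absolute value of its outgoing skeleton weight. This makes that weight $\pm1$ and does not change the outgoing weights of nodes already treated. We may therefore assume that all skeleton weights in $w_2,\dots,w_L$ are $\pm1$. The first weight of the $j$-th negative basis path is then $\pm p_j$, which has absolute value at most $e^\gamma$.

\medskip
\noindent Step 2 (reading off the weights): Extend a non-skeleton edge $(i,j)$ of layer $l$ along skeleton edges to a positive basis path. Its value is $\pm w_1(i,j)$ if $l=1$, and $\pm p_i\,w_l(i,j)$ if $l\ge2$. Since $|p_i|\ge e^{-\gamma}$, the non-skeleton weights satisfy
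\[
|w_1(i,j)|\le\gamma,\qquad |w_l(i,j)|\le\gamma e^{\gamma}\quad(l\ge2).
\]
Each column of $w_1,\dots,w_{L-1}$ and each row of $w_L$ contains exactly one skeleton weight. In particular, each of the $H$ rows of $w_L$ has Euclidean norm at most $\sqrt\kappa$. Hence
\begin{align*}
\|w_1(\cdot,j)\|_2&\le B_1:=\sqrt{e^{2\gamma}+(d-1)\gamma^2},\\
\|w_l(\cdot,j)\|_1&\le B_l:=1+(H-1)\gamma e^{\gamma}\qquad(1<l<L),\\
\|w_Lv\|_1&\le B_L:=H\sqrt\kappa\,\|v\|_2 .
\end{align*}

\medskip
\noindent Step 3 (one layer at a time): Define classes of functions, each containing $0$, by
\[
\mathcal U_1=\{x\mapsto u^Tx:\|u\|_2\le B_1\},\qquad
\mathcal U_l=\Big\{\sum_{j=1}^Hu_j\sigma(h_j):\|u\|_1\le B_l,\ h_j\in\mathcal U_{l-1}\Big\}.
\]
By Step 2, the coordinates of $z^l$ lie in $\mathcal U_l$ for $l<L$, and $v^Tf_w=(w_Lv)^T\sigma(z^{L-1})$ lies in $\mathcal U_L$. So $\mathcal G\subseteq\mathcal U_L$. Since $\E_\xi\|\sum_i\xi_ix_i\|_2^2=\sum_i\|x_i\|_2^2$, we have
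\[
\RA(\mathcal U_1)=\frac{B_1}{n}\,\E_\xi\Big\|\sum_i\xi_ix_i\Big\|_2\le\frac{B_1X}{\sqrt n}.
\]
For $l\ge2$, write $S(h)=\frac1n\sum_i\xi_i\sigma(h(x_i))$, where $h$ ranges over $\mathcal U_{l-1}$. Then
\[
\RA(\mathcal U_l)\le B_l\,\E_\xi\sup_h|S(h)|\le2B_l\,\E_\xi\sup_hS(h)\le2B_l\,\RA(\mathcal U_{l-1}).
\]
The first inequality uses $\|u\|_1\le B_l$, and the last is contraction. For the middle one, $S(0)=0$ gives $\sup|S|\le\sup S+\sup(-S)$, and these two suprema have the same distribution.

\medskip
\noindent Step 4 (multiplying): Step 3 yields
\begin{equation}\label{eq:product}
\RA(\mathcal G)\le2^{L-1}B_1\cdots B_L\,X/\sqrt n .
\end{equation}
By Cauchy--Schwarz, $B_l^2\le H\big(1+(H-1)\gamma^2e^{2\gamma}\big)$ for $1<l<L$. Therefore $(B_1\cdots B_L)^2\le\kappa\,\Phi\,H^{L-1}\|v\|_2^2$, and substituting \eqref{eq:product} into \eqref{eq:gen} gives \eqref{eq:main}. \hfill$\Box$

\medskip
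We add three comments on the proof.

(1) It explains the product form of $\Phi$. The first factor is $HB_1^2$, and each of the other $L-2$ factors bounds the squared Euclidean norm of one column in a middle layer.

(2) The intermediate bound \eqref{eq:product} is sharper than the bound through $\Phi$. If $\gamma e^\gamma\le1/H$, then $B_l\le2$ in each middle layer, whereas Step 4 replaces $B_l$ by a number that is at least $\sqrt H$.

(3) Other conventions for the last layer give the same result. If $K=1$ and the output also passes through $\sigma$, contraction with the $|v|$-Lipschitz map $t\mapsto v\sigma(t)$ gives \eqref{eq:product} again. If instead the paths end at layer $L-1$ and $v\in\R^H$ acts directly on $\sigma(z^{L-1})$, start the rescaling at layer $L-2$ and take $B_L=\|v\|_1\le H\|v\|_2$. This gives \eqref{eq:main} with $\kappa=1$.

\section{Conclusion}

In this paper, we proved the basis-path generalization bound of \citet{zheng} by one rescaling and one recursion over the layers. The proof needs no representation of non-basis paths, no enumeration of paths and no theorem on path norm. It shows that, up to rescaling, the basis-path norm constrains each weight separately, so other estimates for networks with bounded weights can be applied to it in the same way.

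\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{bm}
Bartlett, P.~L., and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research} 3:463--482.

\bibitem[Bona-Pellissier et~al.(2022)]{bona}
Bona-Pellissier, J.; Malgouyres, F.; and Bachoc, F. 2022. Local identifiability of deep ReLU neural networks: the theory. In \emph{NeurIPS}. arXiv:2206.07424.

\bibitem[Golowich et~al.(2018)]{golowich}
Golowich, N.; Rakhlin, A.; and Shamir, O. 2018. Size-independent sample complexity of neural networks. In \emph{COLT}. arXiv:1712.06541.

\bibitem[Gonon et~al.(2024)]{gonon}
Gonon, A.; Brisebarre, N.; Riccietti, E.; and Gribonval, R. 2024. A path-norm toolkit for modern networks: consequences, promises and challenges. In \emph{ICLR}. arXiv:2310.01225.

\bibitem[Luo et~al.(2021)]{luo}
Luo, X.; Meng, Q.; Chen, W.; Wang, Y.; and Liu, T.-Y. 2021. Path-BN: Towards effective batch normalization in the path space for ReLU networks. In \emph{UAI}, PMLR 161:834--843.

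\bibitem[Meng et~al.(2019)]{meng}
Meng, Q.; Zheng, S.; Zhang, H.; Chen, W.; Ye, Q.; Ma, Z.-M.; Yu, N.; and Liu, T.-Y. 2019. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. In \emph{ICLR}. arXiv:1802.03713.

\bibitem[Mohri et~al.(2018)]{mohri}
Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. \emph{Foundations of Machine Learning}, 2nd edition. MIT Press.

\bibitem[Neyshabur et~al.(2015)]{nts}
Neyshabur, B.; Tomioka, R.; and Srebro, N. 2015. Norm-based capacity control in neural networks. In \emph{COLT}. arXiv:1503.00036.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
Shalev-Shwartz, S., and Ben-David, S. 2014. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press.

\bibitem[Telgarsky(2021)]{telgarsky}
Telgarsky, M. 2021. Deep learning theory lecture notes. \texttt{https://mjt.cs.illinois.edu/dlt/}.

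\bibitem[Yi et~al.(2019)]{yi}
Yi, M.; Meng, Q.; Chen, W.; Ma, Z.-M.; and Liu, T.-Y. 2019. Positively scale-invariant flatness of ReLU neural networks. arXiv:1903.02237.

\bibitem[Zheng et~al.(2019)]{zheng}
Zheng, S.; Meng, Q.; Zhang, H.; Chen, W.; Yu, N.; and Liu, T.-Y. 2019. Capacity control of ReLU neural networks by basis-path norm. In \emph{AAAI}. arXiv:1809.07122.

\end{thebibliography}

\section*{Supplementary: The Number of Outputs and the Loss}

This part is not used in the proof of Theorem~\ref{thm:main}. It shows, by the usual memorization construction, that the original inequality
\begin{equation}\label{eq:orig}
\epsilon_{gen}(\mathcal G)\le4\sqrt{\frac{2\ln(4/\delta)}{n}}+2\sqrt{\frac{2\,\Phi\,(4H)^{L-1}\|v\|_2^2\,X^2}{n}}
\end{equation}
does not extend to arbitrary $K$ or to arbitrary bounded losses.

\begin{proposition}\label{prop:counter}
Let $L=2$, $H\ge1$ and $\delta\in(0,1)$. In each of the following cases, there are $n,d,\gamma,v$ and a distribution for which \eqref{eq:orig} fails with probability one:
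\begin{enumerate}
\item[(i)] $K\ge2$ and $\ell(t,y)=\min(1,|t-y|)$;
\item[(ii)] $K=1$ and $\ell(t,y)=|\mathbb I(t>0)-y|$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:} Fix $n$ so that the first term of \eqref{eq:orig} is less than $1/4$, and let $d=H+2n$. Let $y=0$, and let $x$ be uniform on $\{s\mathbf e_i:H<i\le d\}$, where $s>0$ and the $\mathbf e_i$ are coordinate vectors. Given the sample, let $I$ be the set of indices $i>H$ for which $s\mathbf e_i$ was not drawn, so that $|I|\ge n$. Set $w_1(1,1)=e^{-\gamma}$, set the other skeleton weights to $1$, and set $w_1(i,1)=\gamma$ for $i\in I$. Weights that are not mentioned are $0$. On the support of $x$, only the first hidden node can be nonzero.

(i) Set also $w_2(1,2)=\gamma e^\gamma$, and take $v=\mathbf e_2$ and $s=\gamma^{-2}e^{-\gamma}$. The negative basis paths have values in $\{e^{-\gamma},1\}$ and the positive ones have values in $\{0,\gamma\}$, so $g=v^Tf_w\in\mathcal G$. On the support, $g(s\mathbf e_i)=\mathbb I(i\in I)$. Thus the training loss is $0$ and the expected loss is at least $1/2$. The second term of \eqref{eq:orig} equals
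\[
\frac{2H}{\gamma^2}\sqrt{\frac{8\big(1+(d-1)\gamma^2e^{-2\gamma}\big)}{n}},
\]
which is less than $1/4$ for large $\gamma$.

(ii) Take $v=\gamma=1$. Again $g=f_w\in\mathcal G$, and now $g(s\mathbf e_i)=s\,\mathbb I(i\in I)$ on the support. So $\epsilon_{gen}(\mathcal G)\ge1/2$ for every $s>0$, while the second term of \eqref{eq:orig} tends to $0$ with $s$. \hfill$\Box$

\end{document}
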